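# Tight Distortion Bounds for Interval Quasimetric Embeddings at Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval Quasimetric Embeddings (IQEs) model asymmetrical distances by measuring unions of intervals. Wang and Isola showed that the basic variant, IQE-sum, represents every $n$-point quasimetric of treewidth $t$ with distortion $O(t\log^2 n)$. A recent result of An and Filtser lowers this to $O(t\log n)$. We show that, for fixed treewidth, the distortion is governed by the pathwidth $p$. It is $O(p\log(2+\frac{\log n}{p}))$ for all $p\le\log n$. This is $o(\log n)$ whenever $p=o(\log n)$, and it is $O(\log\log n)$ for bounded pathwidth. We also prove a matching lower bound for all $t,p\ge 8$, valid in every latent dimension.

**Keywords:** Quasimetrics, Asymmetry, Distortion, Pathwidth, Flow-Cut Gaps

## 1. Introduction

The cost of a trip often differs from the cost of the trip back. A model of such costs should keep the triangle inequality and drop symmetry. Interval Quasimetric Embeddings (IQEs; Wang and Isola, 2022b) do so with a learned encoder and a simple latent distance.

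Once the latent distance is fixed, some error may be unavoidable, however good the encoder is. For IQE-sum, the known guarantees on this error grow at least logarithmically with the number of states. This is so even for an environment shaped like a long, narrow corridor.

This paper determines the unavoidable error on graphs of fixed treewidth, as a function of their size and their pathwidth. Section 2 introduces these parameters. Section 3 states an improved guarantee and a matching lower bound, and Section 4 compares them with earlier work. Complete proofs are in the appendices.

## 2. Quasimetric Structures and Their Widths

**Definition 1 (Quasimetric).** A quasimetric on a set $\mathcal X$ is a function $d:\mathcal X\times\mathcal X\to[0,\infty)$ with $d(x,x)=0$ and $d(x,z)\le d(x,y)+d(y,z)$. A *quasipartition* is a quasimetric with values in $\{0,1\}$.

Every finite quasimetric is the shortest-path distance of a strongly connected digraph $G$ on $\mathcal X$ with nonnegative arc lengths. We say that $G$ *generates* it. The *treewidth* and *pathwidth* of $G$ are those of its underlying undirected graph. They measure how closely $G$ resembles a tree and a path. For example, a grid of constant height with arbitrary directional costs has bounded pathwidth.

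All logarithms have base 2. For $n\ge2$ and $p\ge1$, put

$$\bar p=\min(p,\log n),\qquad \Phi(n,p)=\bar p\,\log\Big(2+\frac{\log n}{\bar p}\Big).$$

Then $\Phi(n,p)\le2\log n$, and $\Phi(n,p)=o(\log n)$ exactly when $p=o(\log n)$.

| Source | Treewidth $t$, pathwidth $p$ | Bounded pathwidth |
|---|---|---|
| Wang and Isola (2022b) | $O(t\log^2n)$ | $O(\log^2 n)$ |
| An and Filtser (2026) | $O(t\log n)$ | $O(\log n)$ |
| **Theorem 2** | $C(t)\,\Phi(n,p)$ | $O(\log\log n)$ |
| **Theorem 3** (for $t,p\ge8$) | $\Omega(\Phi(n,p))$ | $\Omega(\log\log n)$ |

*Table 1: Worst-case distortion of IQE-sum on $n$ points.*

## 3. Interval Quasimetric Embeddings (IQE)

**IQE Components.** For latents $u,v\in\mathbb R^{k\times l}$, Wang and Isola (2022b) define $k$ components and their sum,

$$d_i(u,v)=\Big|\bigcup_{j=1}^l\big[u_{ij},\max(u_{ij},v_{ij})\big]\Big|,\qquad d_{\text{IQE-sum}}(u,v)=\sum_{i=1}^kd_i(u,v),$$

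where $|\cdot|$ is Lebesgue measure.

**Distortion.** An encoder $f:\mathcal X\to\mathbb R^{k\times l}$ has distortion at most $D$ if

$$d(x,y)\le d_{\text{IQE-sum}}(f(x),f(y))\le D\,d(x,y)\qquad\text{for all }x,y\in\mathcal X .$$

### 3.1 Theoretical Results on Approximation

**Theorem 2 (IQE-sum Approximation; Upper Bound).** For every $t$ there is a constant $C(t)$ with the following property. If an $n$-point quasimetric is generated by a digraph of treewidth at most $t$ and pathwidth at most $p$, then it has an IQE-sum encoder with distortion at most $C(t)\,\Phi(n,p)$. One can take $k\le n^2$ and $l=n$.

*Proof sketch.* It suffices to find weighted arc cuts that separate each pair in proportion to its distance and use each arc sparingly. We split a tree decomposition into paths, nested at most $\bar p+1$ deep. Along each path we build local cuts from small distance scales to large ones. Cuts made at small scales are reused at larger scales, which removes the usual charge per scale. Each local cut must be combined with auxiliary cuts around it. A sparse set of anchor positions confines this combination to windows of polylogarithmically many blocks, where a balanced hierarchy costs $O(\log\log n)$. The full proof is in Appendices B.1–B.6.

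**Theorem 3 (IQE-sum Approximation; Lower Bound).** There is an absolute constant $c>0$ such that, for all $n\ge2$ and $p\ge8$, some digraph with at most $n$ vertices, treewidth at most 8 and pathwidth at most $p$ generates a quasimetric on which every IQE-sum encoder has distortion at least $c\,\Phi(n,p)$. This holds for all $k$ and $l$.

*Proof sketch.* A gadget of pathwidth 8 forces many cuts to cross one path repeatedly. A gadget of size $N$ thereby adds $\Omega(\log\log N)$ to the stretch of some arc, and these increments accumulate when gadgets are nested. The full proof is in Appendix B.7.

**Relation with Prior Guarantees.** For fixed $t$, Theorem 2 is always $O(\log n)$, and it improves the order of the An–Filtser bound whenever $p=o(\log n)$. For $t\ge 8$, Theorem 3 shows that no improvement in order is possible outside that range. Our constant $C(t)$ is an iterated exponential, so their bound remains preferable for large $t$.

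**Relation with IQE-maxmean.** This variant outputs a convex combination of the maximum and the mean of the components. It therefore lies between $d_{\text{IQE-sum}}/k$ and $d_{\text{IQE-sum}}$. On the examples of Theorem 3, it needs $\Omega(\Phi(n,p))$ components to reach constant distortion.

**Relation with Flow-Cut Gaps.** IQE-sum represents exactly the nonnegative combinations of quasipartitions (Appendix A). By linear programming duality, the worst distortion over all arc lengths on a digraph is its flow-cut gap for non-bipartite sparsest cut with general demands (Charikar et al., 2006; Mémoli et al., 2018). An and Filtser state their bound in that language. Our theorems show that the worst gap is $\Theta(\Phi(n,p))$ for each fixed $t\ge8$ and all $p\ge8$.

## 4. Related Works

**Latent Quasimetrics.** Other latent quasimetric models include Deep Norm and Wide Norm (Pitis et al., 2020), Poisson Quasimetric Embeddings (Wang and Isola, 2022a), and Metric Residual Networks (Liu et al., 2022). The original guarantee for IQE-sum rests on the quasipartition embedding of Mémoli et al. (2018), which An and Filtser (2026) sharpened.

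**Directed Cuts.** On general digraphs the flow-cut gap is polynomial in $n$ (Chuzhoy and Khanna, 2009; Bodwin and Samborska, 2026). Kawarabayashi and Sidiropoulos (2021) bound it by $O(\log^3n)$ on planar digraphs.

The closest work to ours is that of Salmasi et al. (2019). For bounded pathwidth, they lose only a constant at any *single* distance scale. Summing over scales gives $O(\log n)$ for general demands. We use their theorem as a tool, and our contribution is the treatment of all scales together. They also ask whether minor-free digraphs have constant gap. By Theorem 3, the answer is negative already at pathwidth 8.

**Symmetric Distances.** Undirected graphs of bounded pathwidth embed into $\ell_1$ with constant distortion (Lee and Sidiropoulos, 2009), and a recent preprint extends this to bounded treewidth (OpenAI, 2026). The growth in Theorem 3 is thus caused by asymmetry.

**Borrowed Techniques.** Peeling off shortest paths to reduce pathwidth appears in Salmasi et al. (2019) and Abraham et al. (2022). Cutting balls around separator vertices comes from Mémoli et al. (2018). Groenland et al. (2020) relate pathwidth to branching at bounded treewidth, in a spirit similar to Lemma 5.

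## 5. Discussion

At fixed treewidth, the worst-case error of IQE-sum is doubly logarithmic on path-like graphs. It rises to logarithmic as the pathwidth reaches $\log n$, and a larger latent space cannot remove it. These results concern the existence of encoders and say nothing about finding them by training. The best dependence of $C(t)$ on $t$, and the exact behavior at widths below 8, are not settled here.

## Appendix A. Deriving IQE-sum From Cuts

Wang and Isola (2022b) showed that one IQE component can represent any scaled quasipartition. We need the converse as well.

**Lemma 4.** On an $n$-point set, the functions $d_{\text{IQE-sum}}(f(\cdot),f(\cdot))$ are exactly the nonnegative combinations of quasipartitions. Each is attained with $k\le n^2$ and $l=n$.

*Proof.* We have $d_i(u,v)=\int\mathbf 1[\exists j:\ u_{ij}\le r<v_{ij}]\,dr$, and for each $r$ the integrand is a quasipartition.

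Conversely, given a quasipartition $q$ and a weight $c>0$, use the coordinates $f(x)_z=c\,q(z,x)$ for $z\in\mathcal X$. For a pair $(x,y)$, interval $z$ is $[0,c]$ if $q(z,x)=0$ and $q(z,y)=1$, and is a point otherwise. Such a $z$ exists exactly when $q(x,y)=1$. So this component equals $cq$. Carathéodory's theorem bounds the number of components. ∎

An arc set $F$ *separates* $(x,y)$ if every walk from $x$ to $y$ meets $F$. The indicator of separation is a quasipartition. Any weighted family of arc sets therefore defines an IQE-sum encoder.

## Appendix B. Proofs

Sections B.1–B.6 prove Theorem 2. In these sections, $O(\cdot)$ hides constants depending only on $t$.

### B.1 Tree Decompositions With Little Branching

A *spine decomposition* is a rooted tree decomposition whose nodes are partitioned into downward paths, called *spines*. Its *depth* is the largest number of spines met by a root-to-leaf path.

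**Lemma 5.** $G$ has a spine decomposition with at most $n$ nodes, bags of size $O(1)$, and depth $h\le\bar p+1$.

*Proof.* Contracting tree edges between nested bags leaves at most $n$ nodes and does not increase the depth. Heavy paths give depth at most $\log n+1$. It remains to obtain depth $p+1$. We ignore directions and use two standard facts about treewidth at most $t$.

(a) If a family of connected subgraphs has no $r+1$ disjoint members, then some set of at most $r(t+1)$ vertices meets them all (Robertson and Seymour, 1986).

(b) Every vertex set $Z$ lies in a set $Z'$ of size at most $2(t+1)|Z|$ such that each component of $G-Z'$ has at most $2t+2$ neighbors. To see this, choose a bag for each vertex of $Z$ and close under lowest common ancestors.

Let $U$ induce a connected graph of pathwidth $p$, with neighborhood $\partial U$ of size at most $2t+2$. By induction on $p$, we decompose $G[U\cup\partial U]$ with depth at most $p+1$ and with $\partial U$ in the root bag.

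Fix an optimal path decomposition of $G[U]$. Call a connected subgraph of $G[U]$ *full* if its pathwidth is $p$. A full subgraph contains an entire bag of size $p+1$. Take a maximum family $H_1,\dots,H_r$ of disjoint full subgraphs, containing such bags $D_1,\dots,D_r$ in left-to-right order. The *level* of $v\in U$ is the number of $D_i$ strictly to the left of all bags containing $v$. The $D_i$ are disjoint, so adjacent vertices differ in level by at most one. Also, $H_i$ lies in levels $i-1$ and $i$.

Consider the subgraph on levels $j,\dots,j+t+2$. By maximality, it contains at most $t+4$ disjoint full subgraphs. It contains at most $t+1$ disjoint paths from level $j$ to level $j+t+2$. Indeed, each such path $P$ meets all of $H_{j+1},\dots,H_{j+t+2}$. With $t+2$ disjoint paths, the connected graphs $H_i\cup P$ would pairwise intersect, yet no $t+1$ vertices would meet them all, contrary to (a).

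By (a), we can destroy all these full subgraphs and paths by removing $O(1)$ vertices in these levels. Do so for every $j$. A remaining component with lowest level $j$ lies in levels $j,\dots,j+t+1$ and has pathwidth less than $p$. The union $U_j$ of these components has $O(1)$ neighbors. Apply (b) to $\partial U_j$ and remove from $U_j$ the vertices of the resulting set. Every remaining component now has at most $2t+2$ neighbors.

We have removed $O(1)$ vertices per level. Form a spine whose $j$th bag consists of $\partial U$ and the removed vertices in levels $j-1,\dots,j+t+2$. Each remaining component in $U_j$ has all its neighbors in bag $j$. Attach its inductive decomposition there. When $p=0$, no component remains. ∎

### B.2 Layers, Scales and Loads

The cone in Lemma 4 is closed, so we may assume rational arc lengths. After rescaling, all distances are integers, and all positive distances exceed the constant $C_4$ of Lemma 16. A *scale* is a number in $\{1,2,4,\dots,\theta_{\max}\}$, where $\theta_{\max}\ge\max d$.

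Take the decomposition of Lemma 5. Give each node its own *layer* of exactly $w=O(1)$ copies of the vertices in its bag, repeating vertices if needed. Extend $d$ to the copies. Join all ordered pairs of distinct copies in equal or adjacent layers by arcs $e=(u,v)$ of length $\ell(e)=d(u,v)$. The resulting digraph $\Gamma$ generates $d$, and we work in it from now on.

The *span* of a walk is the distance from its first vertex to its last. A *loop* is a walk whose two ends lie in the same layer. We use the following constants:

$$C_0=\text{the least power of two}\ge15w+4,\qquad C_1=C_0^2,$$
$$Q=2^{w+1},\qquad C_2=Q(C_1+1),\qquad C_3=Q(C_1+C_2).$$

Everything below is done for each spine twice, once in each direction. Fix a directed spine $S$ with layers $L_1,\dots,L_N$.

- The *strip* is the subgraph induced by these layers.
- A *side arc at $z$* has an end in a subtree hanging off the spine below node $z$.
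- For an interval $I$, the set $E(I)$ consists of the side arcs at integers of $I$ and the strip arcs with both ends in layers of $I$.

A walk in $E(I)$ with both ends in the strip has a *trace*. This is the strip walk obtained by replacing each excursion through side arcs, from $a$ to $b$, by the arc $(a,b)$, or by nothing if $a=b$.

Draw $\xi$ uniformly from $[0,1)$. The *lift* of a set $A$ of strip arcs of positive length consists of $A$ and, for each $(a,b)\in A$ inside a layer $L_z$, all side arcs $(u,v)$ at $z$ with

$$d(a,u)\le\xi\,d(a,b)<d(a,v).$$

If a walk avoids the lift of $A$, its trace avoids $A$.

The *load* of a random weighted family of arc sets on $e$ is the expected total weight of the members containing $e$. The family is *light* if every arc $e$ has load $O(\ell(e))$. An arc $(a,b)$ puts a side arc $e$ into the lift with probability at most $\ell(e)/d(a,b)$. Hence lifting a light family that is independent of $\xi$ gives a light family.

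### B.3 Tracks and Grids

A *track* consists of vertices $\lambda(z)\in L_z$ for $1\le z\le N$ and a finite list of *atoms*. An atom is a set of strip arcs together with a non-integer location in $(1,N)$. We require that at least $d(\lambda(z),\lambda(z+1))$ atoms are located in $(z,z+1)$, and that each arc $e$ lies in at most $\ell(e)$ atoms of the track.

A walk *follows* the track from $z$ to $z'$ if it goes from $\lambda(z)$ to $\lambda(z')$ and meets every atom of the track located in $(z,z')$.

**Lemma 6.** There are $O(1)$ tracks with the following property. Every strip walk from $L_z$ to $L_{z'}$, with $z<z'$, contains subwalks $P_1,\dots,P_q$ in this order, with $q\le Q$. Each $P_j$ follows a track from $z_{j-1}$ to $z_j$, where $z=z_0<\dots<z_q=z'$.

*Proof.* We first build $w$ tracks, called *lanes*, that partition every layer. Let $H_i$ be the strip with the vertices of lanes $1,\dots,i-1$ removed. Take a shortest path in $H_i$ from a vertex $o\in L_1$ to $L_N$. Let $\lambda_i(z)$ be its first vertex in $L_z$, and let $\phi$ be the distance from $o$ in $H_i$. For each integer $r$ with $\phi(\lambda_i(z))\le r<\phi(\lambda_i(z+1))$, place in $(z,z+1)$ the atom

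$$\{(u,v)\in H_i:\ \phi(u)\le r<\phi(v)\}.$$

Every walk in $H_i$ from $\lambda_i(a)$ to $\lambda_i(b)$, with $a<b$, follows this lane.

For each ordered pair of lanes, add a track that uses the first at even positions and the second at odd positions. Each arc $e$ between consecutive vertices of this track contributes $\ell(e)$ atoms equal to $\{e\}$. Now every single arc from $L_z$ to $L_{z+1}$ follows a track.

We show that $q\le2^{r+1}-1$ suffices when all interior vertices of the walk lie in the last $r$ lanes. For $r=0$ the walk is one arc. For $r>0$, pass to a subwalk from $L_z$ to $L_{z'}$ whose interior lies strictly between these layers. If the interior misses lane $w-r+1$, use induction.

Otherwise let $u\in L_a$ and $v\in L_b$ be the first and last interior visits to that lane. If $a<b$, the part from $u$ to $v$ follows the lane, and induction applies before $u$ and after $v$. If $a\ge b$, the part starting at $v$ visits $L_a$. Apply induction before $u$ and after that visit. ∎

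Give all atoms distinct locations. A *pattern* $\pi=(\lambda_1,\dots,\lambda_q)$ is a sequence of at most $Q$ tracks. There are $O(1)$ patterns. The *grid* of $\pi$ is $\mathbb R\times\{1,\dots,q\}$, with the atoms of the $j$th track placed on row $j$.

A *grid path* moves right along rows. At an integer $z\in[1,N]$ it may *climb* from row $j$ to row $j+1$, at cost $d(\lambda_j(z),\lambda_{j+1}(z))$. Its total cost is the sum of its climb costs plus the number of atoms on it. Between integer positions, this is at least the distance between the corresponding track vertices. For a closed interval $J$, let $g_\pi(J)$ be the least cost of a grid path crossing $J$, starting and ending in any rows.

Lemma 6 assigns to a walk a pattern and a grid path from $(z,1)$ to $(z',q)$, climbing at $z_1,\dots,z_{q-1}$. We call this path its *shadow*. The walk meets every atom on its shadow. The cost of a climb at $z_j$ is the span of a subloop of the walk at $L_{z_j}$.

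We will use one elementary fact. A grid path $B$ occupies an interval in each of its rows, so every other point of those rows is left or right of $B$. Within these rows, climbing from a point left of $B$ leads to a point left of $B$. Therefore:

> **Crossing fact.** A grid path within the rows of $B$ that starts left of $B$ stays left of $B$ until it meets $B$. It first meets $B$ at the left end of one of these intervals.

For each scale $\theta$, draw a uniform residue $\sigma_\theta$ modulo $\theta$. For a grid point $\alpha$ in row $j$, let $f_i(\alpha)$ be the least cost from row $i$ to $\alpha$ if $i<j$, and from $\alpha$ to row $i$ if $i>j$. An atom is *$\theta$-special* if, for some appearance $\alpha$ of it in a grid and some other row $i$,

$$f_i(\alpha)\in[\theta,C_2\theta]\quad\text{and}\quad f_i(\alpha)\equiv\sigma_\theta\pmod\theta .$$

The first condition holds for only $O(1)$ choices of $(\alpha,i,\theta)$. So every atom satisfies

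$$\sum_\theta\theta\,\Pr[\text{the atom is $\theta$-special}]=O(1).\tag{1}$$

A grid path is *$\theta$-good* if it contains no $\theta$-special atom and each of its climbs costs at most $C_1\theta$.

**Lemma 7.** Let $P$ be a $\theta$-good path from $(s,i)$ to $(s',j)$. Within positions $[s,s']$ there is a grid path from row $i$ to $(s',j)$, and another from $(s,i)$ to row $j$, each of cost at most $C_3\theta$.

*Proof.* The claims are symmetric, so we prove the first.

The function $f_i$ is at most $C_1\theta$ where $P$ enters row $i+1$. Each later climb raises it by at most $C_1\theta$. Along a row above $i$, it increases only at atoms, and by one. Suppose $P$ enters a row with $f_i\le v$, for an integer $v\in[\theta,(C_2-1)\theta]$. Then $f_i<v+\theta$ on $P$ throughout that row, because otherwise every value in $(v,v+\theta]$ would occur at an atom of $P$, and one of these atoms would be special. Thus $f_i\le(j-i)(C_1+1)\theta\le C_2\theta$ on $P$ above row $i$.

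We now find a path of cost at most $(j-i+1)(C_1+C_2)\theta$, by induction on $j-i$. If $j=i$, use the single point $(s',j)$. Otherwise take a path from row $i$ to $(s',j)$ of cost at most $C_2\theta$. We are done unless it starts left of $P$. In that case it first meets $P$ where $P$ enters some row $i'$. Discard the part before this point. If $i'=i$, we are done. If $i'>i$, prepend the climb of $P$ into row $i'$, and apply induction to the part of $P$ before that climb. ∎

**Lemma 8.** If there is a $\theta$-good path from $(z,1)$ to $(z',q)$ in the grid of a pattern $\pi$ with $q$ rows, then some grid path between these points costs at most $g_\pi([z,z'])+2C_3\theta$.

*Proof.* Lemma 7 gives a path $A$ from $(z,1)$ to row $q$ and a path $B$ from row 1 to $(z',q)$. Let $W$ be a cheapest crossing of $[z,z']$. By the crossing fact, $W$ meets $A$. Follow $A$ to a common point, and then follow $W$. This path starts at $(z,1)$ and ends at position $z'$, so it meets $B$. Finish along $B$. ∎

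**Lemma 9.** Suppose at most $u\theta$ atoms located in $J$ are forbidden, and $g_\pi(J)>Q(C_1+C_3+u)\theta$. Then there is a set of at most $Q^2$ unforbidden atoms located in $J$ such that every $\theta$-good path crossing $J$ in the grid of $\pi$ contains one of them.

*Proof.* Let $s$ be the left end of $J$. We treat each starting row $i$ separately, selecting at most one atom on each row $j=i,i+1,\dots$ in turn.

Call a point *reachable* if a $\theta$-good path within $J$ leads to it from $(s,i)$ and avoids the grid points selected so far. Put $e_i=s$. For $j>i$, let $e_j$ be the last position at which a reachable point of row $j-1$ has a climb of cost at most $C_1\theta$. Stop if there is none. On row $j$, select the first unforbidden atom in $J$ at or after $e_j$, if one exists.

We claim that, after this selection, the least cost from $(s,i)$ to any reachable point $(x,j)$ is at most $(j-i+1)(C_1+C_3+u)\theta$. By induction, some path $A$ from $(s,i)$ to $(e_j,j)$ costs at most $(j-i)(C_1+C_3+u)\theta+C_1\theta$.

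- If $x\ge e_j$, the good path to $(x,j)$ covers $[e_j,x]$ on row $j$. So this segment contains only forbidden atoms. Append it to $A$, at cost at most $u\theta$.
- If $x<e_j$, Lemma 7 gives a path $B$ within $J$ from row $i$ to $(x,j)$ of cost at most $C_3\theta$. The path $A$ starts on or left of $B$ and ends right of $B$. So it meets $B$, and we switch to $B$ there.

This proves the claim. By the assumption on $g_\pi(J)$, no point at the right end of $J$ is reachable. ∎

### B.4 Cutting Loops at All Scales

We use Theorem 1.6 of Salmasi et al. (2019) in the following form.

> For a digraph of pathwidth $k$ with arc lengths $\ell$, and any $\theta>0$, there is a random arc set that contains each arc $e$ with probability at most $2^{O(k^2)}\ell(e)/\theta$ and always separates every pair at distance greater than $\theta$.

Zero lengths are covered by taking a limit. We apply this to the strip, whose pathwidth is less than $2w$ and whose own distances are at least $d$.

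Call a layer *$\theta$-critical* if some distance inside it lies in $(\theta,15w\theta]$. Each layer is critical at $O(1)$ scales. Let $\Lambda_\theta$ consist of all strip arcs longer than $\theta$, together with those arcs of the random set whose two ends lie in $\theta$-critical layers.

Draw $r_\theta$ uniformly from $[\theta,2\theta]$. The *ball cut* at scale $\theta$ consists of the side arcs $(u,v)$, at any $z$, such that for some $a\in L_z$,

$$d(a,u)\le r_\theta<d(a,v)\qquad\text{or}\qquad d(v,a)\le r_\theta<d(u,a).$$

Let $F^S_\theta$ be the union, over all scales $\theta'\ge\theta$, of the ball cut at scale $\theta'$, the lift of $\Lambda_{\theta'}$, and the lifts of all $\theta'$-special atoms. Let $F_\theta=\bigcup_SF^S_\theta$.

With weight $\theta'$ at scale $\theta'$, each of the three ingredients is a light family. For the last one, this follows from (1). Since the scales up to $\theta'$ sum to less than $2\theta'$,

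$$\sum_\theta\theta\,\Pr[e\in F^S_\theta]=O(\ell(e)).\tag{2}$$

**Lemma 10.**

(a) Let $I=[z_1,z_2]$ have integer ends. Suppose a loop at a layer of $I$ avoids $F^S_\theta\cap E(I)$, and each of its maximal subwalks outside $E(I)$ has span at most $\theta$. Then its span is at most $15w\theta$.

(b) Every loop in $\Gamma$ that avoids $F_\theta$ has span at most $C_0\theta$.

*Proof.* (a) The outside subwalks are loops at $L_{z_1}$ or $L_{z_2}$. Replace them by arcs, take the trace, and delete cycles. We obtain a simple strip path whose arcs have length at most $\theta$. It avoids $\Lambda_\theta$, except possibly inside $L_{z_1}$ and $L_{z_2}$. We bound the span of every such path with both ends in one layer $L_z$, by induction on its number of arcs.

Let $z^-<z<z^+$ be the nearest noncritical layers on the two sides, with $z^\pm=\pm\infty$ if there is none. Split the path at its vertices in $L_{z^-}$, $L_z$ and $L_{z^+}$, and in those of $L_{z_1},L_{z_2}$ that lie between $z^-$ and $z^+$. There are at most $5w$ pieces.

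A piece that leaves $[z^-,z^+]$ is a shorter loop at a noncritical layer. Its span is at most $15w\theta$ by induction, and hence at most $\theta$. Any other piece has its interior in critical layers other than $L_{z_1},L_{z_2}$. Apart from its first and last arcs, it avoids the random set, so its span is at most $3\theta$. The total is at most $15w\theta$.

(b) Let $S$ contain the highest node visited by the loop. The loop then lies in $E([1,N])$. If its ends are on $S$, use (a). Otherwise its ends hang from some $z$, and it visits $L_z$. Because of the ball cut, the parts before the first visit and after the last visit each have span at most $2\theta$. Apply (a) to the middle part. ∎

### B.5 Cells, Ranges and Anchors

A *type* $\tau$ is a nonempty set of patterns. There are $O(1)$ types. Fix $S$ and $\tau$, and write $g=\min_{\pi\in\tau}g_\pi$. Let $K$ be a positive integer, to be chosen in B.6. **All implicit constants in this subsection are independent of $K$.**

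The function $g$ is integer valued and monotone under inclusion. As an interval grows at one end, $g$ changes only at atoms, and by at most one. It is superadditive over subintervals that overlap at most in endpoints that are neither integers nor atom locations.

**Blocks and Cells.** Fix a scale $\theta$. Going from left to right, split $[\frac12,N+\frac12]$ into closed *blocks* whose ends are neither integers nor atom locations. Every block has $g=K\theta$, except the last, which has $g<K\theta$. An interval is *near* an integer $z$ if it lies in the union of the block of $z$ and the adjacent blocks.

**Lemma 11.** There is a family of closed intervals, called *$\theta$-cells*, such that:

1. Every cell has $g=K\theta$ and lies within two consecutive blocks. Every block meets $O(1)$ cells.
2. If $Y\subseteq[1,N]$ is a closed interval with $g(Y)\ge2K\theta$, and $z\in Y$ is an integer, then $Y$ contains a cell near $z$.

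*Proof.* All blocks but the last are cells. We add further cells at each boundary $s$ between two blocks. For every row $j$ of every grid in $\tau$, let $a_j\le s$ be the largest position from which every grid path to $(s,j)$ costs at least $K\theta$, if there is one. Define $b_j\ge s$ symmetrically. Consider the $O(1)$ intervals $[a,b]$ with $a\in\{s\}\cup\{a_j\}_j$ and $b\in\{s\}\cup\{b_j\}_j$. Whenever such an interval lies in the two blocks at $s$ and has $g\ge K\theta$, shrink it until $g=K\theta$ and make it a cell. This gives the first property.

For the second, suppose first that $Y$ is not near $z$. Then $Y$ contains a whole block adjacent to that of $z$, and this block is a cell. So assume $Y$ is near $z$, in which case any cell inside $Y$ will do.

If $Y=[y,y']$ contains no block, it lies in two consecutive blocks and contains their boundary $s$. For each row $j$, we have $a_j\ge y$ or $b_j\le y'$. Otherwise two paths of cost less than $K\theta$ would join at $(s,j)$ and cross $Y$. Let $[a,b]$ be the smallest interval containing $s$ and all the $a_j,b_j$ that lie in $Y$. Every crossing of $[a,b]$ passes through some $(s,j)$, and so costs at least $K\theta$. Thus $[a,b]$ contains a cell. ∎

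**Ranges.** Let $m_z$ be one plus the number of nodes hanging from $z$, and put

$$m=\sum_zm_z,\qquad\nu_z=\Big(1+\log\frac m{m_z}\Big)^{-2},\qquad\kappa_z=\log\Big(2+\log\frac m{m_z}\Big).$$

The integers in a block, if there are any, form a *group*. The weight of a group is its largest $\nu_z$. Collect consecutive groups into runs, closing each run as soon as its weight reaches 1. Every run has weight less than 2.

Recursively split each run with more than one group into at most three children: a weighted median group, the groups before it, and the groups after it. The real intervals spanned by the runs and all their descendants are the *ranges* at scale $\theta$. The runs themselves give the *root* ranges. Each step down either halves the weight or reaches a single group. Hence

$$\text{each integer $z$ lies in at most $\log(2/\nu_z)+2=O(\kappa_z)$ ranges.}\tag{3}$$

**Exceptional Points and Anchors.** For real $z$, let $R(z,\theta)$ be the largest scale $R\ge\theta$ such that no distance inside $L_{\lfloor z\rfloor}$ or inside $L_{\lceil z\rceil}$ lies in $(C_0\theta,C_0R]$. Here $L_0=L_{N+1}=\emptyset$.

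For a range $I=[z_1,z_2]$, let $\Theta_I$ consist of $\theta$ and all scales $R'\ge\theta$ with $v/C_0\le R'<2v$ for some distance $v$ inside $L_{z_1}$ or inside $L_{z_2}$. The *exceptional points* of $I$ are $z_1$, $z_2$ and, for each $R'\in\Theta_I$, the first and last integers $z\in I$ with $R(z,\theta)\ge R'$, if they exist. There are $O(1)$ of them.

The exceptional points of root ranges are *anchors*. A cell near an anchor of its own scale is *anchored*. A range $I$ *serves* every cell near an exceptional point of $I$ or of a child of $I$. Each range serves $O(1)$ cells.

The next lemma replaces a global cut at a small scale by a local one, with the help of a global cut at a larger scale.

**Lemma 12.** Let $Y$ be an interval that contains an integer of $[1,N]$ but no anchor at scale $\theta$. There are a range $I\supseteq Y$ and an integer $\zeta\in Y$ such that:

1. $I$ serves every cell near $\zeta$.
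2. Let $R$ be a scale with $\theta\le R\le\max_{z\in Y}R(z,\theta)$. If a walk $P$ avoids $F_R$ and $F^S_\theta\cap E(I)$, then all its subloops at layers of $Y$ have span at most $C_1\theta$.

*Proof.* Fix an integer in $Y$. Among the ranges containing it, let $I=[z_1,z_2]$ be the smallest one with no exceptional point in $Y$. The root range qualifies, so $I$ exists. Its ends are exceptional, so $Y\subseteq I$. If $I$ is a single group, let $\zeta$ be the fixed integer. Otherwise a child of $I$ has an exceptional point $\zeta\in Y$. This gives the first claim.

For the second, let $v$ be the greatest span of a subloop of $P$ at $L_{z_1}$ or $L_{z_2}$, or zero if there is none. Lemma 10(b) gives $v\le C_0R$. Let $\theta'$ be the least scale with $\theta'\ge\max(v,\theta)$, and put $R'=\min(R,\theta')$. If $v\le\theta$, then $R'=\theta$. Otherwise $v/C_0\le R'<2v$. In both cases $R'\in\Theta_I$.

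Every subloop of $P$ at a layer of $I$ has span at most $C_0R'$. This follows from Lemma 10(b) if $R'=R$. If $R'=\theta'$, it follows from Lemma 10(a), since $F^S_{\theta'}\subseteq F^S_\theta$.

Some $z\in Y$ has $R(z,\theta)\ge R'$. We may take $z$ to be an integer, because one of $\lfloor z\rfloor,\lceil z\rceil$ lies in $Y$. The first and last integers $z^-,z^+$ of $I$ with this property are exceptional, so they lie on opposite sides of $Y$. By the definition of $R(z^\pm,\theta)$, the subloops of $P$ at these two layers have span at most $C_0\theta$. Now apply Lemma 10(a) to $[z^-,z^+]$ at scale $C_0\theta$. (If $C_0\theta>\theta_{\max}$, the claim is trivial.) ∎

**Lemma 13.** Let $J$ be a $\theta$-cell and let $\theta'=2^{-j}\theta$ be a scale, with $j\ge0$. Then $J$ meets $O(2^j/(1+j)^2)$ anchored $\theta'$-cells.

*Proof.* By superadditivity, $J$ meets at most $2^j+O(1)$ blocks at scale $\theta'$. The relevant anchors therefore lie in $b\le2^j+O(1)$ consecutive blocks. The $i$th largest $m_z$ is at most $m/i$. So the groups in these blocks have total weight at most

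$$\sum_{i=1}^b(1+\log i)^{-2}=O\big(2^j/(1+j)^2\big).$$

All but two of the root ranges meeting these blocks lie within them and have weight at least 1. Each root range accounts for $O(1)$ anchored cells. ∎

### B.6 Barriers and the Proof of Theorem 2

For each $S$ and $\tau$ separately, we build a list of arc sets called *barriers*. Each barrier has a cell and a scale called its *host*. It is either *anchored* or *ordinary*. An ordinary barrier is *active* from its creation until the current scale exceeds its host.

To *create* a barrier for a $\theta$-cell $J$, apply Lemma 9 to every pattern in $\tau$. This *selects* $O(1)$ atoms in $J$. For an anchored barrier, forbid the atoms selected by earlier anchored barriers. For an ordinary barrier, forbid those selected by active ordinary barriers. The barrier initially consists of the lifts of its selected atoms and of all $\theta$-special atoms located in $J$.

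Process the scales in increasing order. At scale $\theta$:

1. For every anchored cell, create $\theta$ anchored barriers with host $\theta$.
2. Take the cells $J$ that contain no anchor, one at a time. Create ordinary barriers for $J$, with host $\max_{z\in J}R(z,\theta)$, until at least $\theta$ active ordinary barriers have their cells inside $J$. Let $\mathcal B(J)$ be a set of exactly $\theta$ such barriers, including all those just created.
3. For every range $I$ and every cell $J$ from step 2 that it serves, add $F^S_\theta\cap E(I)$ to each barrier in $\mathcal B(J)$.

**Lemma 14.** For a suitable $K=O(1)$, every creation succeeds. With weight one each, the barriers put load $O(\kappa_z\ell(e))$ on any side arc $e$ at $z$ and on any strip arc $e$ with an end in $L_z$.

*Proof.* Consider a creation for a $\theta$-cell $J$. By Lemma 13, the number of existing anchored barriers whose cells meet $J$ is

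$$\sum_{j\ge0}2^{-j}\theta\cdot O\big(2^j/(1+j)^2\big)=O(\theta).$$

When an ordinary barrier is created, fewer than $\theta$ active ones have their cells inside $J$. Any other cell meeting $J$ contains an end of $J$. Such cells account for $O(\theta')$ barriers at each scale $\theta'\le\theta$, and so for $O(\theta)$ in total.

In both cases, at most $u\theta$ atoms in $J$ are forbidden, where $u=O(1)$ is independent of $K$. Choose $K>Q(C_1+C_3+u)$. Then Lemma 9 applies.

There are three sources of load.

*Selected atoms.* An atom located at $s$ is selected by at most one anchored barrier. Suppose an ordinary barrier created at scale $\theta$, with host $R$, selects it. The next ordinary barrier to select it is created at a scale of at least $2R$. If there is such a barrier, then $R(s,\theta)\le R<\theta_{\max}$. Hence some distance inside $L_{\lfloor s\rfloor}$ or $L_{\lceil s\rceil}$ lies in $(C_0\theta,2C_0R]$. These intervals are disjoint for successive selections. So each atom is selected at most $2w^2+2$ times.

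*Special atoms.* A $\theta$-special atom is included at creation in $O(\theta)$ barriers of scale $\theta$. By (1), it is included $O(1)$ times in expectation. The selections do not depend on $\xi$, so the initial barriers form a light family.

*Step 3.* By (3), at scale $\theta$ the arc $e$ is added to $O(\kappa_z\theta)$ barriers, and only if $e\in F^S_\theta$. Now use (2). ∎

**Lemma 15.** Let $\beta$ be a barrier of type $\tau$, with cell $J\subseteq[z,z']$ and host $R$. Let $P$ be a walk in $E([z,z'])$ from $L_z$ to $L_{z'}$ that avoids $\beta\cup F_R$. Then the pattern that Lemma 6 assigns to the trace of $P$ is not in $\tau$.

*Proof.* Suppose $\beta$ was created at scale $\theta$. We first show that the subloops of $P$ at layers of $J$ have span at most $C_1\theta$. If $\beta$ is anchored, this is Lemma 10(b). If $\beta$ is ordinary and $J$ contains an integer, apply Lemma 12 with $Y=J$. The cell $J$ contains $\zeta$, so it is near $\zeta$ and is served by $I$. Hence $\beta\supseteq F^S_\theta\cap E(I)$, and the bound follows.

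The trace avoids the $\theta$-special atoms in $J$ and the atoms selected by $\beta$. So the part of its shadow over $J$ is a $\theta$-good crossing with no selected atom. For a pattern in $\tau$, the selection rules this out. ∎

**Lemma 16.** Put $C_4=4+2C_1+2C_3+2K$. Let $x,y$ be vertices and $\theta$ a scale with $d(x,y)>C_4\theta$. Then either $F_\theta$ separates $(x,y)$, or there are $\theta$ barriers $\beta$, with hosts $R_\beta\ge\theta$, such that each $\beta\cup F_{R_\beta}$ separates $(x,y)$.

*Proof.* Let $S$ contain the lowest common ancestor of the nodes of $x$ and $y$. These nodes equal or hang from positions $z$ and $z'$ of $S$. Direct $S$ so that $z\le z'$. Put

$$Y=[z,z'],\qquad\tau=\{\pi:\ g_\pi(Y)\ge2K\theta\}.$$

Call a walk from $x$ to $y$ *tame* if it avoids $F^S_\theta\cap E(Y)$ and all its subloops at layers of $Y$ have span at most $C_1\theta$.

We first show that a tame walk has a subwalk in $E(Y)$, from $L_z$ to $L_{z'}$, whose trace has its pattern in $\tau$. Because of the ball cut, the part before the first visit to $L_z$ and the part after the last visit to $L_{z'}$ each have span at most $2\theta$. If $z=z'$, this gives $d(x,y)\le(4+C_1)\theta$, a contradiction. So $z<z'$, and the walk has a subwalk in $E(Y)$ from $L_z$ to $L_{z'}$. The shadow of its trace is $\theta$-good.

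If the pattern were not in $\tau$, Lemma 8 would bound the distance between the two end vertices of the shadow by $(2K+2C_3)\theta$. Adding the two end parts, one loop at $L_z$ and one loop at $L_{z'}$ would give $d(x,y)\le C_4\theta$. So the pattern is in $\tau$. There are now three cases.

*Case 1: $\tau$ is empty.* Then there is no tame walk. By Lemma 10(b), every walk from $x$ to $y$ avoiding $F_\theta$ is tame. So $F_\theta$ separates $(x,y)$.

*Case 2: $\tau$ is nonempty and $Y$ contains an anchor for $(S,\tau,\theta)$.* By Lemma 11, $Y$ contains an anchored cell. Take its $\theta$ anchored barriers. For each such $\beta$, a walk avoiding $\beta\cup F_\theta$ would be tame, contradicting Lemma 15.

*Case 3: $\tau$ is nonempty and $Y$ contains no anchor.* Take $I$ and $\zeta$ from Lemma 12. By Lemma 11, $Y$ contains a cell $J$ near $\zeta$. It contains no anchor and is served by $I$. So each $\beta\in\mathcal B(J)$ contains $F^S_\theta\cap E(I)$.

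Such a barrier is active at scale $\theta$, so $R_\beta\ge\theta$. Also, $R_\beta=R(s,\theta')$ for some $s\in Y$ and some $\theta'\le\theta$. It follows from the definition that $R_\beta\le R(s,\theta)$. By Lemma 12, a walk avoiding $\beta\cup F_{R_\beta}$ would be tame, again contradicting Lemma 15. ∎

**Proof of Theorem 2.** For each scale $R$, form a random set $F_R^*$. Start with $F_R$, and add each barrier with host $R$, from every spine and type, independently with probability $1/R$. Define

$$\rho(x,y)=\sum_RR\cdot\Pr[F^*_R\text{ separates }(x,y)],$$

where the probability is over all random choices. This is a nonnegative combination of quasipartitions.

*Lower estimate.* Let $d(x,y)>0$, and choose a scale with $C_4\theta<d(x,y)\le2C_4\theta$. Condition on the sets $F_R$ and on the barriers. If $F_\theta$ separates $(x,y)$, the term $R=\theta$ contributes $\theta$. Otherwise, let $n_R$ of the $\theta$ barriers in Lemma 16 have host $R$. Since $n_R\le R$, the sum is at least

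$$\sum_RR\big(1-(1-1/R)^{n_R}\big)\ge\sum_R\frac{n_R}2=\frac\theta2 .$$

Therefore $\rho\ge d/(4C_4)$.

*Upper estimate.* An arc $e$ lies in the set $E([1,N])$ of at most $h$ spines. List them from top to bottom as $S_1,\dots,S_j$, and let $z_i$ be the position of $e$ on $S_i$, taking either end for a strip arc. A barrier with host $R$ is added with probability $1/R$ to a set of weight $R$. So (2) and Lemma 14 give

$$\rho(e)\le\sum_RR\,\Pr[e\in F_R^*]=O\Big(\ell(e)\sum_{i=1}^j\kappa_{z_i}(S_i)\Big).$$

We have $m(S_1)\le n$ and $m(S_{i+1})\le m_{z_i}(S_i)$. Thus $\sum_i\log\big(m(S_i)/m_{z_i}(S_i)\big)\le\log n$. By concavity, and since $j\le h\le\bar p+1$,

$$\sum_{i=1}^j\kappa_{z_i}(S_i)\le j\log\Big(2+\frac{\log n}j\Big)\le2\Phi(n,p).$$

Summing along shortest paths gives $\rho\le O(\Phi(n,p))\,d$. Restrict $4C_4\rho$ to one copy of each point of $\mathcal X$, and apply Lemma 4. ∎

### B.7 Proof of Theorem 3

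All constants in this subsection are absolute.

**The Gadget.** Fix an integer $r\ge1$, and put $B=2^r$, $L=rB$ and $M=B^L$. A *module* is built around a directed path of $M$ unit arcs, called its *rail*. For each $0\le s<L$, divide the rail into *segments* of $B^s$ arcs.

For each segment $\sigma$, add vertices $x_\sigma,y_\sigma$ and two new directed paths $X_\sigma,Y_\sigma$, each with as many unit arcs as $\sigma$. Add two vertices $a,b$ shared by the whole module. For each $\sigma$, add arcs of length zero:

- from $x_\sigma$ to the start of $\sigma$, to the start of $X_\sigma$, and to $b$;
- to $y_\sigma$ from the end of $\sigma$, from the end of $Y_\sigma$, and from $a$;
- from the end of $X_\sigma$ to $a$, and from $b$ to the start of $Y_\sigma$.

Using further arcs of length zero, link all the $X_\sigma$ in order of the left ends of their segments, followed by all the $Y_\sigma$ in order of the right ends. This gives a path of length $2LM$, called the *chain* of the module.

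The gadget has a source, a sink and $2L$ modules. Using arcs of length zero, link the rails in series from source to sink, and link each chain separately from source to sink. The gadget is acyclic. Its only source-to-sink paths are these $2L+1$ paths, each of length $2LM$.

Let $\sigma$ precede $\sigma'$ on one rail, both of length $m$. A path from $x_\sigma$ to $y_{\sigma'}$ must traverse all of $\sigma$, all of $X_\sigma$, or all of $Y_{\sigma'}$. Hence

$$d(x_\sigma,y_{\sigma'})\ge m.\tag{4}$$

The gadget has pathwidth at most 8. Keep the source and sink in every bag, and process the modules in order. Within a module, keep $a$, $b$ and the first vertex of the $Y$ part of the chain. Sweep from left to right, keeping one current vertex on each of the rail, the $X$ part and the $Y$ part. A ninth slot is used to advance a current vertex or to insert an $x_\sigma$ or $y_\sigma$. The chosen orders allow all neighbors of an inserted vertex to be present.

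**Lemma 17.** Let $\rho$ be a nonnegative combination of quasipartitions on the gadget. Suppose it vanishes on arcs of length zero and satisfies $\rho\ge d$ on pairs at finite distance. Then some unit arc $e$ has

$$\rho(e)\ge\frac{\rho(\text{source},\text{sink})}{2LM}+\frac r{32}.$$

*Proof.* Write $\rho=\sum_\omega\mu(\omega)q_\omega$ with positive weights, and call the indices $\omega$ *labels*. Let $A(x,y)=\{\omega:q_\omega(x,y)=1\}$, so that $\rho(x,y)=\mu(A(x,y))$. For a path $P$ from $x$ to $y$, put $A(P)=\bigcup_{e\in P}A(e)$. Then $A(P)\supseteq A(x,y)$. Arcs of length zero carry no labels.

The *waste* of a list of sets $A_i$ is $\sum_i\mu(A_i)-\mu(\bigcup_iA_i)$. The waste of a path is that of the sets $A(e)$ along it.

A *family* consists of the $B$ consecutive segments $\sigma_1,\dots,\sigma_B$ of length $m=B^s$ that form a segment of the next size, or the whole rail. Its length is $Bm$. We claim that each family satisfies at least one of the following:

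(i) the sets $A(\sigma_i)$ have waste at least $m/2$;

(ii) the $2B$ sets $A(X_{\sigma_i}),A(Y_{\sigma_i})$ have waste at least $rBm/8$.

Suppose (i) fails. Then the labels lying in two or more of the $A(\sigma_i)$ have measure less than $m/2$. For $i<j$, the routes through $a$, through $b$ and along the rail show that

$$A(x_{\sigma_i},y_{\sigma_j})\subseteq A(X_{\sigma_i})\cap A(Y_{\sigma_j})\cap\bigcup_{i\le c\le j}A(\sigma_c).$$

Say that a label *covers* $(i,j)$ if it lies in the right-hand side and in exactly one of $A(\sigma_1),\dots,A(\sigma_B)$. By (4), each pair is covered by labels of measure at least $m/2$.

Give $(i,j)$ weight $2^{-v}$, where $2^{v+1}$ is the size of the smallest dyadic interval of indices containing both. The total weight of all pairs is $rB/2$.

Fix a label $\omega$ that covers some pair, and let $c$ be its unique rail index. Let $N_\omega\ge2$ be the number of sets in (ii) containing it. The dyadic interval of every pair it covers contains $c$. If $c$ is in the left half of such an interval, the covered pairs belonging to that interval weigh at most the number of $j$ in the right half with $\omega\in A(Y_{\sigma_j})$. If $c$ is in the right half, the symmetric bound holds with $X$. The halves not containing $c$ are disjoint. So $\omega$ covers total weight at most $N_\omega\le2(N_\omega-1)$.

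Summing over labels, the waste in (ii) is at least $\frac12\cdot\frac{rB}2\cdot\frac m2$. This proves the claim.

The families of a module have total length $LM$. If those satisfying (ii) make up at least half of this, the chain has waste at least $rLM/16$, because different families use disjoint parts of the chain. Otherwise those satisfying (i) make up at least half. The wastes in (i), summed over all families, telescope to the waste of the rail. So the rail has waste at least $LM/(4B)=rM/4$.

Thus either some chain has waste at least $rLM/16$, or the path through all $2L$ rails has waste at least $rLM/2$. In both cases some source-to-sink path satisfies

$$\sum_e\rho(e)\ge\rho(\text{source},\text{sink})+rLM/16 .$$

Average over its $2LM$ unit arcs. ∎

**Nesting the Gadget.** Let $G_0$ be one arc of length 1. Obtain $G_{j+1}$ from $G_j$ by replacing every arc of positive length with a gadget scaled to that length. Existing distances are unchanged. Each $G_j$ is acyclic, so distances inside each gadget copy are the scaled gadget distances.

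Attach the path decomposition of each copy to a bag containing the two ends of the arc it replaces. This shows that $G_h$ has treewidth at most 8. Inserting it at that bag instead, with the bag added to all inserted bags, shows that $G_h$ has pathwidth at most $9h-1$ for $h\ge1$. Since $\log M=r^22^r$, the graph $G_h$ has at most $2^{C4^rh}$ vertices for an absolute constant $C$.

Add the reverse of every arc, with length greater than the sum of all existing lengths. This makes $G_h$ strongly connected. It changes neither the widths nor any previously finite distance.

Let $d\le\rho\le Dd$ come from an IQE-sum encoder. By Lemma 4, we may apply Lemma 17, rescaled, to every gadget copy. Start at the outermost copy, and repeatedly descend into the arc that the lemma provides. Each step raises the ratio $\rho/d$ by at least $r/32$. Hence

$$D\ge1+\frac{hr}{32}.$$

Finally, take

$$h=\min\Big(\Big\lfloor\frac{p+1}9\Big\rfloor,\Big\lfloor\frac{\log n}{4C}\Big\rfloor\Big).$$

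If $h=0$, then $n$ is bounded, and the theorem holds for a small enough $c$. Otherwise let $r\ge1$ be the largest integer with $C4^rh\le\log n$. Then $G_h$ has at most $n$ vertices and pathwidth at most $p$. Moreover, $h=\Theta(\bar p)$ and $r=\Theta\big(\log(2+\frac{\log n}{h})\big)$. Therefore $D=\Omega(\Phi(n,p))$. ∎
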